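# Maximization of *k*-Submodular Function Under a Matroid Constraint: Better Ratios in Logarithmically Many Rounds of Value Queries

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a randomized polynomial-time algorithm for maximizing a nonnegative, non-monotone *k*-submodular function on *n* elements under a matroid constraint. Up to an additive ε, its ratio is 0.548 for *k* = 3, 4, 5, 0.544 for *k* = 6, and 0.5383 for *k* = 7. For all other *k* ≥ 2 it reaches the optimal ratio, which is 1/2 for *k* = 2 and *k*/(2*k*−1) for *k* ≥ 8. The best previous ratio was 0.48. For fixed *k* and ε, the value queries are made in *O*(log *n*) adaptive rounds, which is optimal up to a factor *O*(log log *n*). Matroid computations are not counted in these rounds. Our ratios for 3 ≤ *k* ≤ 7 depend essentially on nonnegativity: for normalized objectives that may take negative values, the best ratio with polynomially many queries is exactly 0.5360…, and the same algorithm approaches it.

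**Key words:** *k*-submodular; matroid constraint; randomized algorithm; adaptive complexity; multilinear extension

## 1 Introduction

A *k*-submodular function evaluates a selection in which every chosen element receives one of *k* labels. Without constraints, Ward and Živný [2] showed that 1/2 is the best ratio for *k* = 2. Iwata et al. [3] obtained 1/2 for every *k*, and *k*/(2*k*−1) for monotone functions. Oshima [4] improved the non-monotone ratio, and Aggarwal [5] raised it to *k*/(2*k*−1) − ε for *k* ≥ 5. Chen [6] proved that exceeding *k*/(2*k*−1) by a constant requires exponentially many queries.

Under a matroid constraint, Sakaue [7] obtained 1/2 for monotone functions. For non-monotone functions, Liu, Sun, and Li [1, 8] proved the ratio 1/3, and Zhou et al. [9] obtained 1/3 − ε by a continuous method. Chen et al. [10] reached √2 − 1. Aggarwal [5] reached 0.4456 for *k* = 2 and 0.4541 for *k* ≥ 3, with larger values for special matroids. The best ratio for general matroids is 0.48, due to Wang et al. [11].

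These algorithms are sequential. For example, the greedy algorithm of Ref. [1] uses as many rounds of queries as the rank of the matroid. For ordinary monotone submodular functions, polylogarithmically many rounds suffice under a matroid constraint [12–14], and Ω(log *n*/log log *n*) rounds are necessary [15].

This paper improves both the ratio and the number of rounds. The contributions are as follows.

- For nonnegative functions, we design a randomized polynomial-time $(\gamma_k-\varepsilon)$-approximation algorithm, with $\gamma_k$ given in Table 1.
- The algorithm uses $O(k^2\varepsilon^{-6}\log(nk))$ rounds of value queries.
- Let $\rho=0.5360\ldots$ be the root in $(0,1)$ of $-2\ln(1-\rho)-\rho=1$. For real-valued functions with $f(\varnothing)=0$, we show that the optimal ratio with polynomially many queries is $1/2$ for $k=2$ and $\min\{\rho,k/(2k-1)\}$ for $k\ge3$. It is attained up to $\varepsilon$ in the same number of rounds.

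**Table 1 Ratios for nonnegative functions.**

| $k$ | 2 | 3, 4, 5 | 6 | 7 | $\ge 8$ |
|---|---|---|---|---|---|
| Liu et al. [1] | 1/3 | 1/3 | 1/3 | 1/3 | 1/3 |
| Wang et al. [11] | 0.48 | 0.48 | 0.48 | 0.48 | 0.48 |
| $\gamma_k$ | 1/2 | 0.548 | 0.544 | 0.5383 | $k/(2k-1)$ |
| Upper bound [2, 6] | 1/2 | 3/5, 4/7, 5/9 | 0.5454… | 0.5384… | $k/(2k-1)$ |

The closest work in method is Ref. [5]. From it we take the cone of balanced vectors and the plan of combining a linear upper bound with online optimization, which follows Pedramfar and Aggarwal [16]. Filling unused probability with optimal labels appears in Ref. [11]. Our use of nonnegativity is in the spirit of the measured continuous greedy algorithm [17]. Reducing the total marginal gain of independent sets in advance is an idea of Buchbinder et al. [18], who do it sequentially. Multiplicative growth of coordinates is familiar from parallel algorithms [13, 14]. The new ingredients are a time-dependent labeling rule, its comparison inequality, and a preprocessing procedure with logarithmically many rounds.

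Section 2 fixes the notation. Section 3 presents the algorithm and its analysis. Section 4 treats real-valued objectives and lower bounds, and Section 5 concludes.

## 2 Preliminary

Let $|V|=n$ and $k\ge2$. A *labeling* $\boldsymbol S=(S_1,\dots,S_k)\in(k+1)^V$ is a tuple of disjoint subsets of $V$. Its support is their union, and elements outside the support have label 0. We write $f_{\boldsymbol S}(e,i)$ for the gain of adding an unselected element $e$ to $S_i$. We use *k*-submodularity through the following characterization.

**Theorem 1 (Ward and Živný [2])** A function $f:(k+1)^V\to\mathbf R$ is *k*-submodular if and only if $f_{\boldsymbol S}(e,i)$ does not increase when $\boldsymbol S$ is extended, and $f_{\boldsymbol S}(e,i)+f_{\boldsymbol S}(e,j)\ge0$ for $i\ne j$.

Let $(V,\mathcal F)$ be a matroid with rank function $\mathrm{rk}$, given by an independence oracle. Its polytope is $Q=\{\zeta\ge0:\zeta(A)\le \mathrm{rk}(A)\ \forall A\subseteq V\}$. See Ref. [19] for the standard facts on matroids and polymatroids used below.

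As in Ref. [1], nMkSfM denotes the problem of maximizing a possibly non-monotone $f$ over labelings with support in $\mathcal F$. Its optimal value is OPT. We delete loops and always assume $f(\varnothing)\ge0$. Then
$$\mu:=\max_{e,i}f_\varnothing(e,i)\le \mathrm{OPT},$$
and all marginal gains lie in $[-\mu,\mu]$. We assume $\mu>0$, since otherwise $f$ is constant.

**Definition 1** A *round* is a batch of polynomially many value queries, all chosen before any of them is answered. Independence queries and other computations are not counted as rounds.

Write $|x|$ for the $\ell_1$-norm, $\mathbf 1_j$ for the $j$-th unit vector of $\mathbf R^k$, and $\mathbf 1_0=0$. Let $\Delta=\{x\in\mathbf R^k_+:|x|\le1\}$, and identify labelings with the vertices of $\Delta^V$. For $x\in\Delta^V$, the *multilinear extension* $F(x)$ is the expected value of $f$ when each $e$ independently receives label $i$ with probability $x_{e,i}$.

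The function $F$ is affine in each row $x_e$, and $\partial_{e,i}F$ is an expected marginal gain. Theorem 1 therefore gives (see Ref. [9])
$$x\le z\ \Rightarrow\ \nabla F(x)\ge\nabla F(z),\qquad \partial_{e,i}F+\partial_{e,j}F\ge0\quad(i\ne j).\tag{1}$$
In particular, $F$ is concave along nonnegative directions.

**Definition 2** A vector $b\in\mathbf R_+^k$ is *balanced* if $2b_i\le|b|$ for every $i$.

For balanced $b$ we have
$$\nabla_eF(x)\cdot b\ge0.\tag{2}$$
Indeed, if coordinate $i$ of the gradient is $-c<0$, then all others are at least $c$, and the product is at least $c(|b|-2b_i)$.

**Lemma 1 (Zhou et al. [9]; see also Lemma 2.4 of Ref. [11])** If $x\in\Delta^V$ and $(|x_e|)_{e\in V}\in Q$, then a random feasible labeling with expected value at least $F(x)$ can be computed in polynomial time without value queries.

Adding a constant to $f$ shows that Lemma 1 also holds for real-valued functions. It implies $F(x)\le\mathrm{OPT}$ for every such $x$.

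## 3 Main Result for nMkSfM

The algorithm has two parameters, $\alpha$ and $\nu$, and its ratio will be
$$\gamma=\alpha\exp(-\nu(\alpha-1/2)).$$
We use two settings.

- **Setting A.** Here $\nu=0$. We take $\alpha=1/2$ if $k=2$, and $\alpha=\min\{\rho,k/(2k-1)\}$ if $k\ge3$.
- **Setting B.** Here $f\ge0$ and $3\le k\le7$. We take $(\alpha,\nu)=(0.552,\,0.13)$ if $k\le5$, $(6/11,\,0.05)$ if $k=6$, and $(7/13,\,0.004)$ if $k=7$.

In Setting B we have $\gamma\ge\gamma_k$. Since $8/15<\rho<7/13$, Setting A gives $\gamma=\gamma_k$ for $k=2$ and $k\ge8$. In both settings, $1/2\le\alpha\le\min\{0.552,\,k/(2k-1)\}$.

For a time $\eta\in[0,\alpha]$, put
$$\theta=\frac{\eta}{1-\eta}\le\frac54,\qquad h=\frac{1+\eta}{1-\eta},\qquad \nu(\eta)=\begin{cases}0,&\eta<1/2;\\ \nu,&\eta\ge1/2.\end{cases}$$

### 3.1 Labeling rule for one element

Fix $x\in\Delta$ with $m=|x|<1$, and set $x_0=1-m$. Rename the labels so that $x_1\ge\dots\ge x_k$. For each $\eta$ we define vectors $p,b^0,\dots,b^k\in\mathbf R^k_+$, and we write $P=|p|$. The vector $p$ is the direction in which the element gains probability. The vector $b^j$ is used to compare with a solution that gives the element label $j$.

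For $k=2$, let
$$p=x+\theta x_1(1-x_1+x_2)(1,1),\qquad b^0=b^2=(p_1,p_1),\qquad b^1=(p_2,p_2).$$

For $k\ge3$, let $\varphi(t)=t/(1-\eta+\eta t)$, and set
$$\phi=(\varphi(x_1),\dots,\varphi(x_k)),\qquad \Pi=\max\{0,\ 2\phi_1+\phi_2-|\phi|\}.$$
Obtain $\beta$ from $\phi$ by distributing additional mass $\Pi$ over the labels $j\ge2$, in proportion to $(\phi_1+\phi_2)/2-\phi_j$. These numbers sum to at least $\Pi$, because $k\ge3$. Hence
$$\beta_1=\phi_1,\qquad \phi_j\le\beta_j\le\tfrac12(\phi_1+\phi_2)\ \ (j\ge2),\qquad |\beta|=\max\{|\phi|,2\phi_1+\phi_2\}.\tag{3}$$
For a number $\lambda\in[0,1/(1+\theta m)]$ specified below, let
$$b^j=\beta-\phi_j\mathbf 1_j\ \ (j\ge1),\qquad b^0=(1-\lambda)\beta+\lambda\phi,$$
$$p=\phi+\eta\big(1-(1-m)\lambda\big)(\beta-\phi).$$

To specify $\lambda$, let $\chi_0=1/\alpha-1-\alpha$, so that $1/4\le\chi_0\le1-\alpha$. Put $\chi=\chi_0\min\{1,4m/3\}$ if $k\ge3$, and $\chi=\chi_0=1/2$ if $k=2$. Define
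$$P^*=\frac{(1+\eta)m}{1-\eta+\eta(1-\chi)m},\qquad\text{so that}\qquad \frac{P^*}{1-\eta P^*}=\frac{mh}{1-m\theta(\eta+\chi)}.\tag{4}$$
The function $\theta(\eta+\chi_0)$ increases from 0 to 1 on $[0,\alpha]$, so $\eta P^*<1$. We choose
$$\lambda=\min\left\{\frac1{1+\theta m},\ \frac{\nu(\eta)(1-\eta P^*)}{\Pi}\right\},$$
where the second term is omitted if $\Pi=0$.

**Lemma 2** The rule has the following properties.

(a) $p=x+\eta\sum_{j=0}^kx_jb^j$. Moreover, $b^j_i\ge p_i$ whenever $i\ne j$, and $|b^j-b^0|\le3$.

(b) $P\le P^*$.

(c) The vectors $b^1,\dots,b^k$ are balanced. There is $d\ge0$ with $|d|\le\nu(\eta)(1-\eta P)$ such that $b^0-d$ is balanced.

**Proof** Let $k=2$. Parts (a) and (c) follow by substitution, with $d=0$. For (b), put $D=x_1-x_2\in[0,m]$. Since $\theta\le1$,
$$P=m+\theta(m+D)(1-D),\qquad P^*\ge m+\theta\,\frac{m(4-m)}{2+m}.$$
If $m\le1/3$, then $(m+D)(1-D)\le2m(1-m)\le m(4-m)/(2+m)$. Otherwise $(m+D)(1-D)\le(1+m)^2/4$, and the required inequality reduces to $(1-m)(m^2+9m-2)\ge0$.

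Now let $k\ge3$. The identity in (a) follows from
$$\eta t\varphi(t)=t-(1-\eta)\varphi(t).\tag{5}$$
Clearly $p\le\beta$, and $p\le b^0$ follows from $\lambda\le1/(1+\theta m)$. Also $|b^j-b^0|\le|\beta|\le3$. This proves (a).

For (b) we prove the stronger bound
$$P_0:=|\phi|+\eta\Pi\le P^*.\tag{6}$$
We may assume $\eta,m>0$.

*Case 1: $\Pi=0$.* By concavity of $\varphi$, we have $P_0\le m/(1-\eta+\eta m/k)$. This is at most $P^*$ if
$$1-\eta+(1+\eta)m/k-(1-\chi)m\ge0.$$
The left side decreases in $\eta$. At $\eta=\alpha$, use $1/k\ge2-1/\alpha$ and $\chi\ge\chi_0m$. The left side is then at least
$$(1-\alpha)(1-m)-(\chi_0-\chi)m\ge(1-m)(1-\alpha-\chi_0m)\ge0.$$

*Case 2: $\Pi>0$.* We have $P_0=m+\eta(2\phi_1+\phi_2-\sum_{j\ge1}x_j\phi_j)$. Dropping the terms with $j\ge3$ and using Eq. (5) gives
$$P_0\le\max_{t,s\ge0,\ t+s\le m}\big\{m-t-s+(1+\eta)\varphi(t)+\varphi(s)\big\}.$$
If both partial derivatives were nonpositive at some point, we would have
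$$\sqrt{1-\eta^2}+\sqrt{1-\eta}\le2-2\eta+\eta(t+s)\le2-\eta.$$
This is false on $(0,0.6]$, by concavity of the left side and its values at $0$ and $0.6$. So the maximum has $t+s=m$.

Put $L=1+\eta$ and $Z=\theta m$. At the maximizer,
$$\eta P_0\le L+1-\frac L{1+\theta t}-\frac1{1+\theta s},$$
while
$$\eta P^*=\frac{LZ}{1+Z}+\frac{L\chi Z^2}{(1+Z)(1+(1-\chi)Z)}.$$
If $1+Z\le\sqrt L$, the bound on $\eta P_0$ is largest at $s=0$, where it equals $LZ/(1+Z)$, and we are done. Otherwise the Cauchy–Schwarz inequality gives
$$\eta P_0\le L+1-\frac{(1+\sqrt L)^2}{2+Z}=\frac{LZ}{1+Z}+\frac{(1+Z-\sqrt L)^2}{(1+Z)(2+Z)}.$$
It remains to show
$$q^2\le\frac{\chi(2+Z)}{1+(1-\chi)Z},\qquad\text{where } q=\frac{1+Z-\sqrt L}{Z\sqrt L}=\frac1{\sqrt L}\left(1-\frac{1-\eta}{(1+\sqrt L)m}\right)>0.\tag{7}$$

If $m\le3/4$, then $\chi\ge m/3$ and $Z\le1$, so the right side of the inequality is at least $m/2$. Since $a(1-a)^2\le4/27$ on $[0,1]$,
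$$q^2\le\frac4{27}\cdot\frac{1+\sqrt L}{1-\eta^2}\,m\le\frac4{27}\cdot\frac{2.25}{0.69}\,m<\frac m2.$$
If $m>3/4$, then $\chi\ge1/4$, so the right side is at least $(2+Z)/(4+3Z)\ge13/31$. Bounding $q$ by its value at $m=1$ gives $q\le1-1/(L+\sqrt L)\le9/14$, and $(9/14)^2<13/31$. This proves inequality (7), and hence (b).

Finally we prove (c), using Eq. (3). The vector $b^1$ has total at least $\phi_1+\phi_2$ and entries at most half of that. The vectors $\beta,b^2,\dots,b^k$ have total at least $2\phi_1$ and entries at most $\phi_1$. All of them are therefore balanced.

The vector $\phi$ becomes balanced when $\max\{0,2\phi_1-|\phi|\}\le\Pi$ is removed from its first coordinate. So we can take $|d|\le\lambda\Pi\le\nu(\eta)(1-\eta P)$. ■

The next lemma will ensure that the element is selected with probability at most $m$.

**Lemma 3** In both settings, $\displaystyle\int_0^\alpha\frac{P}{1-\eta P}\,\mathrm d\eta\le-\ln(1-m)$.

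**Proof** By Eq. (4), the integral is at most
$$J^*=\int_0^\alpha\frac{P^*}{1-\eta P^*}\,\mathrm d\eta=\sum_{l\ge0}m^{l+1}\int_0^\alpha h\,\theta^l(\eta+\chi)^l\,\mathrm d\eta.$$
Let $\psi=\theta(\eta+\chi_0)$ and $I_l=\int_0^\alpha h\psi^l\,\mathrm d\eta$. The quotient
$$\frac h{\psi'}=\frac{1-\eta^2}{\chi_0+2\eta-\eta^2}$$
is a decreasing function $\varrho$ of $\psi\in[0,1]$. Hence $(l+1)I_l=\int_0^1\varrho(t^{1/(l+1)})\,\mathrm dt$ is nonincreasing in $l$.

In Setting A, $I_0=-2\ln(1-\alpha)-\alpha\le1$. Thus $J^*\le\sum_l m^{l+1}/(l+1)=-\ln(1-m)$.

In Setting B we have $I_0>1$. We first bound the resulting excess, and then show that the choice of $\lambda$ removes it. Direct integration gives
$$B_0:=\int_0^\alpha h\theta\,\mathrm d\eta=\frac{2\alpha}{1-\alpha}+3\ln(1-\alpha)+\alpha,$$
$$B_1:=\int_0^\alpha h\theta\eta\,\mathrm d\eta=\frac{2\alpha}{1-\alpha}+5\ln(1-\alpha)+3\alpha+\frac{\alpha^2}2.$$
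Table 2 lists these values to five decimals. It also lists constants $c_1\ge I_0-1$, $c_2\le1/2-B_1$, and $c_3\ge4\chi_0B_0/3$.

**Table 2 Constants for Setting B.**

| $\alpha$ | $I_0$ | $B_0$ | $B_1$ | $\chi_0$ | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|---|---|---|---|
| 0.552 | 1.05392 | 0.60740 | 0.25783 | 0.25959 | 0.054 | 0.242 | 0.211 |
| 6/11 | 1.03146 | 0.58008 | 0.24284 | 0.28788 | 0.032 | 0.257 | 0.223 |
| 7/13 | 1.00792 | 0.55223 | 0.22774 | 0.31868 | 0.008 | 0.272 | 0.235 |

In every row $I_1=B_1+\chi_0B_0<1/2$, so $I_l\le1/(l+1)$ for $l\ge2$. Therefore
$$J^*+\ln(1-m)\le E(m):=(I_0-1)m-\left(\tfrac12-B_1-\chi B_0\right)m^2\le c_1m-c_2m^2+c_3m^3.$$
The convex quadratic $c_1-c_2m+c_3m^2$ is negative at $1/3$ and at $3/4$. Moreover, $E(m)/m$ decreases on $[3/4,1]$, where $\chi=\chi_0$. This proves the lemma for $m\ge1/3$.

Let $m<1/3$ and $\eta\ge1/2$. We have $P=P_0-\eta(1-m)\lambda\Pi$ and $|\phi|\le m/(1-\eta)$. Considering the two possible values of $\lambda$ and using inequality (6), we get $P\le P^*-D$, where $D=\min\{D_1,D_2\}$ and
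$$D_1=\eta\nu(1-m)(1-\eta P^*),\qquad D_2=\frac{1-m}{1+\theta m}\left(P^*-\frac m{1-\eta}\right).$$
From $P^*\ge(1+\eta)\varphi(m)$ we obtain
$$D_2\ge\frac{\theta m(1-m)\big(1-m/(1-\eta)\big)}{(1+\theta m)^2}\ge\frac{2\eta m(1-m)(1-9m/4)}{(1+\theta m)^2}\ge0.$$
Also $P^*-D\ge m/(1-\eta)$. Hence both $1-\eta P^*$ and $1-\eta(P^*-D)$ are at most $1-\theta m$, which is at most $\min\{1-m,\,1/(1+\theta m)\}$. It follows that
$$\frac{P^*}{1-\eta P^*}-\frac P{1-\eta P}\ge\frac{D}{(1-\eta P^*)(1-\eta(P^*-D))}\ge\eta\min\{\nu,\ 2m(1-m)(1-9m/4)\}.$$
Integration over $[1/2,\alpha]$ shows that the integral in the lemma is smaller than $J^*$ by at least
$$(\alpha^2-1/4)\min\{\nu/2,\ m(1-m)(1-9m/4)\}.$$

We check that both terms of this bound are at least $E(m)$. On $[0,1/3]$, the three cubics $c_1m-c_2m^2+c_3m^3$ have their maxima near $0.136$, $0.068$, and $0.015$. These maxima are below $0.0035$, $0.0011$, and $0.00007$, respectively, and $(\alpha^2-1/4)\nu/2$ exceeds these numbers.

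For the second term, every row satisfies $\alpha^2-1/4\ge c_1$ and $c_2-13c_1/4\ge(c_3-9c_1/4)/3\ge0$. The latter gives $c_1(1-m)(1-9m/4)\ge c_1-c_2m+c_3m^2$ on $[0,1/3]$. ■

### 3.2 A linear upper bound

Let $x\in\Delta^V$ with all $|x_e|<1$, and apply the rule to each row. Define
$$\omega_e(\eta)=\exp\left(-\int_\eta^\alpha\frac{P_e(s)}{1-sP_e(s)}\,\mathrm ds\right),\qquad \kappa_e=\frac{\omega_e}{1-\eta P_e},\qquad u_e(\eta)=\int_\eta^\alpha\kappa_e(s)p_e(s)\,\mathrm ds.$$
Then $\omega_e'=\kappa_eP_e$, $|u_e|=1-\omega_e$, and $\kappa_e=(\eta\omega_e)'$. Put $U(x)=u(0)$. Lemma 3 says that
$$|U(x)_e|\le|x_e|.\tag{8}$$
With $N(\eta)=\int_0^\eta\nu(s)\,\mathrm ds$, define for $j\ge1$
$$g(x)_{e,j}=\int_0^\alpha \mathrm e^{-N(\eta)}\kappa_e\,\nabla_eF(u(\eta))\cdot\big(\mathbf 1_j+\eta(b_e^j-b_e^0)\big)\,\mathrm d\eta.\tag{9}$$
We have $\int_0^\alpha\kappa_e\,\mathrm d\eta=\alpha$ and $\alpha(1+3\alpha)\le2$. So Lemma 2(a) gives
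$$|g(x)_{e,j}|\le2\max_{i,\,z\in\Delta^V}|\partial_{e,i}F(z)|.\tag{10}$$

**Lemma 4** For every $o\in\Delta^V$, we have $\gamma F(o)\le F(U(x))+\langle g(x),o-x\rangle$.

**Proof** Both sides are affine in each row of $o$, so we may assume that $o$ is a labeling. Let $j(e)$ be its label at $e$, and define
$$z_e(\eta)=u_e(\eta)+\omega_e(\eta)\mathbf 1_{j(e)},\qquad \Lambda(\eta)=\eta F(z(\eta))+(1-\eta)F(u(\eta)).$$
Then $u\le z\in\Delta^V$ and $\Lambda(0)=F(U(x))$. Also $\Lambda(\alpha)=\alpha F(o)+(1-\alpha)F(0)\ge\alpha F(o)$.

Write $y_e=\nabla_eF(u)$ and $a_e=\nabla_eF(z)\le y_e$. Concavity along nonnegative directions gives
$$F(z)-F(u)\le\sum_e\omega_e\,y_e\cdot\mathbf 1_{j(e)}.\tag{11}$$
Let $d_e$ be the vector of Lemma 2(c) if $j(e)=0$, and let $d_e=0$ otherwise. The vector $b_e^{j(e)}-d_e$ is balanced, and $P_e\mathbf 1_{j(e)}-p_e+b_e^{j(e)}\ge0$ by Lemma 2(a). Using inequality (2) and then $a_e\le y_e$, we get
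$$\frac{\mathrm dF(z)}{\mathrm d\eta}=\sum_e\kappa_e\,a_e\cdot(P_e\mathbf 1_{j(e)}-p_e)\le\sum_e\kappa_e\,y_e\cdot\big(P_e\mathbf 1_{j(e)}-p_e+b_e^{j(e)}\big)-\sum_e\kappa_e\,a_e\cdot d_e.\tag{12}$$

If $\nu(\eta)=0$, the last sum vanishes. Otherwise we are in Setting B, so $F\ge0$. Put $v_e=\kappa_ed_e/\nu(\eta)$. Then $|v_e|\le\omega_e$, and $v_e\neq0$ only if $z_e=u_e$. Hence $z+v\in\Delta^V$, and $0\le F(z+v)\le F(z)+\sum_e a_e\cdot v_e$. In either case,
$$-\eta\sum_e\kappa_e\,a_e\cdot d_e\le\nu(\eta)\Lambda.$$

Combine this with inequalities (11) and (12) and with $\mathrm dF(u)/\mathrm d\eta=-\sum_e\kappa_ey_e\cdot p_e$. Since $\omega_e+\eta\kappa_eP_e=\kappa_e$, we obtain, for $\eta\neq1/2$,
$$\Lambda'\le\nu(\eta)\Lambda+\sum_eC_{e,j(e)},\qquad\text{where } C_{e,j}=\kappa_e\,y_e\cdot(\mathbf 1_j+\eta b_e^j-p_e).$$
By Lemma 2(a), $\sum_{j=0}^kx_{e,j}C_{e,j}=0$. Thus
$$C_{e,j(e)}=\sum_{j=1}^k(o_{e,j}-x_{e,j})(C_{e,j}-C_{e,0}).$$
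Multiplying the differential inequality by $\mathrm e^{-N(\eta)}$ and integrating over $[0,\alpha]$ proves the lemma. ■

### 3.3 Reducing the marginal gains

Online optimization makes the linear term in Lemma 4 small on average. Its speed depends on the largest total marginal gain of an independent set, which can be $\mathrm{rk}(V)\cdot\mathrm{OPT}$. We now reduce this total in logarithmically many rounds.

Fix $\delta\in(0,1/10]$ and put $\tau=\delta\mu/n$. For $\xi\in[0,1]^V$, let $\bar\xi_{e,i}=\xi_e/k$ and $\Phi(\xi)=F(\bar\xi)-F(0)$. By inequalities (1) and (2), the partial derivatives of $\Phi$ lie in $[0,\mu]$ and are nonincreasing.

For $\zeta\in\mathbf R_+^V$, let $A(\zeta)$ be the largest minimizer of the submodular function $A\mapsto\delta\,\mathrm{rk}(A)-\zeta(A)$. It is computable in polynomial time, and
$$\delta\,\mathrm{rk}(A(\zeta))\le|\zeta|,\qquad \zeta_e\ge\delta\Rightarrow e\in A(\zeta),\qquad \zeta\le\zeta'\Rightarrow A(\zeta)\subseteq A(\zeta').\tag{13}$$
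The first property follows by comparison with $\varnothing$. The second holds because one element raises the rank by at most one. For the third, submodularity shows that $A(\zeta)\cup A(\zeta')$ is a minimizer for $\zeta'$.

Algorithm 1 builds $\xi$ out of *pieces*. Each piece belongs to an element and has a *mass* and a *price*. Its *worth* is mass times price. We write $\xi[s]$ for the vector of masses of the existing pieces with price at least $s$.

> **Algorithm 1 Preprocessing**
>
> 1. Set $\xi=0$ and make all elements active. Let $\ell_0=0$ and $\ell_t=(1+\delta)^{t-1}\delta/n$ for $t\ge1$.
> 2. For $t=1,2,\dots$, while some element is active:
>    - Raise all active coordinates of $\xi$ from $\ell_{t-1}$ to $\ell_t$. Each active $e$ gets a piece of mass $\ell_t-\ell_{t-1}$.
>    - In one round, estimate for each active $e$ the average $y_{e,t}$ of $\partial_e\Phi$ on the segment just traversed. The estimates lie in $[0,\mu]$. The price $\hat y_{e,t}$ of the new piece is the smallest estimate obtained for $e$ so far.
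>    - Deactivate every active $e$ with $e\in A(\xi[\delta\hat y_{e,t}])$.
> 3. Choose fractions of the pieces with maximum total worth, subject to their mass vector $\xi'$ lying in $\delta Q$.
> 4. In one round, estimate $\nabla F(\bar\xi)$. Let $w_e$ be $\tau$ plus the maximum of 0 and the $k$ estimates in row $e$.
> 5. Return $\xi$, $\xi'$, and $w$.

The vector $\xi$ need not be feasible. It serves only as the point above which later queries are made, and $\xi'$ replaces it in the output.

**Lemma 5** Algorithm 1 uses $O(\delta^{-1}\log(2n))$ rounds, and $\xi'_e\le\xi_e\le2\delta$ for all $e$. If all estimates have error at most $\tau$, then:

(a) $\Phi(\xi)-\Phi(\xi')\le6\delta\,\mathrm{OPT}$;

(b) $|\partial_{e,i}F(z)|\le w_e$ for all $z\in\Delta^V$ with $z\ge\bar\xi$;

(c) $W:=\max_{X\in\mathcal F}w(X)=O(k\delta^{-2})\,\mathrm{OPT}$.

**Proof** The prices of one element do not increase. By Formula (13), it is therefore deactivated at the latest when $\ell_t\ge\delta$. This gives the first assertions. The true averages $y_{e,t}$ do not increase in $t$ either, so $|\hat y_{e,t}-y_{e,t}|\le\tau$.

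Call a piece *inner* if it is not the last piece of its element. We claim that, for each $s>0$, the inner pieces with prices in $[s,s/\delta]$ have their mass vector in $\delta Q$.

Let $\zeta^t$ be the part of this vector created up to step $t$, and suppose $\zeta^{t-1}\in\delta Q$. If $\zeta^t_e>\zeta_e^{t-1}$, then $\delta\hat y_{e,t}\le s$, so $\zeta^t\le\xi[\delta\hat y_{e,t}]$ at step $t$. As $e$ stayed active, Formula (13) gives $e\notin A(\zeta^t)$. Thus $\zeta^t$ and $\zeta^{t-1}$ agree on $A(\zeta^t)$, and the minimum of $\delta\,\mathrm{rk}(A)-\zeta^t(A)$ is nonnegative. Hence $\zeta^t\in\delta Q$, which proves the claim.

Let $Y$, $Y_{\rm in}$, and $Y'$ be the total worth of all pieces, of the inner pieces, and of the fractions chosen in Line 3. The feasible choices in Line 3 form a polymatroid. The greedy algorithm therefore maximizes the chosen mass of price at least $s$ for all $s$ simultaneously. By the claim,
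$$Y'\ge\int_0^\infty\big(\text{mass of inner pieces with price in }[s,s/\delta]\big)\,\mathrm ds=(1-\delta)Y_{\rm in}.$$
A last piece created at a step $t\ge2$ is worth at most $\delta$ times the earlier pieces of its element. The pieces of step 1 are together worth at most $\delta\mu$. Hence $Y\le(1+\delta)Y_{\rm in}+\delta\mu$.

Integrating $\nabla\Phi$ along the path of the algorithm gives $\Phi(\xi)\le Y+\delta\mu$. The path that adds only the chosen fractions stays below this path, so its gradients are at least as large. This gives $\Phi(\xi')\ge Y'-\delta\mu$. By Lemma 1, $\Phi(\xi')\le\mathrm{OPT}$, so $Y'\le(1+\delta)\mathrm{OPT}$. Consequently $Y\le2\,\mathrm{OPT}$, and
$$\Phi(\xi)-\Phi(\xi')\le\frac{2\delta}{1-\delta}Y'+3\delta\mu\le6\delta\,\mathrm{OPT}.$$
This is (a). Part (b) follows from inequalities (1), since $w_e\ge\max_i\partial_{e,i}F(\bar\xi)$.

For (c), let $\hat y_e$ be the last price of $e$, so that $\partial_e\Phi(\xi)\le\hat y_e+\tau$. At termination, Formula (13) gives $\{e:\hat y_e\ge s\}\subseteq A(\xi[\delta s])$. Thus, for $X\in\mathcal F$,
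$$\sum_{e\in X}\hat y_e\le\int_0^\infty \mathrm{rk}\big(A(\xi[\delta s])\big)\,\mathrm ds\le\frac1\delta\int_0^\infty|\xi[\delta s]|\,\mathrm ds=\frac Y{\delta^2}.$$
If $k\ge3$, any $k-1$ derivatives in a row have a nonnegative sum. So $w_e\le k\,\partial_e\Phi(\xi)+2\tau$, and (c) follows.

If $k=2$, then $w_e\le2\partial_e\Phi(\xi)-a_e+2\tau$, where $a_e$ is the smaller derivative in row $e$ at $\bar\xi$. Let $v$ put mass $1/2$ on the other label of each $e\in X$. At all points above $\bar\xi$, the derivative for that label is at least $-a_e$. Therefore
$$-\tfrac12\sum_{e\in X}a_e\le F(\bar\xi+v)-F(\bar\xi)\le F(v)-F(0)\le\mathrm{OPT},$$
and (c) follows again. ■

### 3.4 Randomized algorithm for nMkSfM

After preprocessing, we work with
$$\hat F(x)=F\big(\bar\xi+(1-2\delta)x\big),\qquad x\in\Delta^V.$$
This function is affine in each row and satisfies inequalities (1). Also $\hat F(0)\ge f(\varnothing)\ge0$, and $\hat F$ is nonnegative whenever $f$ is. So Section 3.2 applies to it, and from now on $g$ is defined from $\hat F$. Let
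$$K=\{x\ge0:(|x_e|)_{e\in V}\in(1-\delta)Q\},\qquad \Psi(x)=\sum_{e,i}w_ex_{e,i}\ln x_{e,i}.$$

> **Algorithm 2 Randomized algorithm for nMkSfM**
>
> 1. Compute $\mu$ in one round, and run Algorithm 1.
> 2. Set $\sigma=\delta^3/k$ and $T=\lceil(1+\ln(nk))/\sigma^2\rceil$.
> 3. For $t=1,\dots,T$:
>    - Let $x^t$ maximize $\sigma\sum_{s<t}\langle\hat g^s,x\rangle-\Psi(x)$ over $K$.
>    - In one round, compute an estimate $\hat g^t$ of $g(x^t)$.
> 4. Choose $t\in\{1,\dots,T\}$ uniformly at random. Round $\overline{\xi'}+(1-2\delta)U(x^t)$ by Lemma 1 and return the result.

**Theorem 2** Let $k\ge2$ and $\varepsilon\in(0,1)$, and let $\delta$ be a sufficiently small constant multiple of $\varepsilon$. For every nonnegative *k*-submodular function and every matroid, Algorithm 2 returns a feasible labeling with expected value at least $(\gamma_k-\varepsilon)\mathrm{OPT}$. Here Setting B is used for $3\le k\le7$ and Setting A otherwise. The algorithm runs in time polynomial in $n$, $k$, and $1/\varepsilon$, and uses $O(k^2\varepsilon^{-6}\log(nk))$ rounds.

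**Proof** We prove the ratio $\gamma-\varepsilon$ in either setting. By inequality (8), the row masses of the point in Line 4 lie in $\delta Q+(1-2\delta)Q\subseteq Q$, so the output is feasible. The number of rounds is $T+O(\delta^{-1}\log(2n))$.

*Estimates.* Each estimated quantity is the mean of a random variable obtained by drawing a time, drawing a labeling, and querying marginal gains. The distributions are known before the round starts. In particular, the whole path $u(\eta)$ depends only on $x^t$.

By Eq. (4), $\kappa_e\le1/(1-\eta P_e^*)=O(1/\delta)$ on $K$, so these variables are bounded by $O(\mu/\delta)$. By Hoeffding's inequality, polynomially many samples per round make all errors at most $\tau$, except with probability $\delta/(n+1)$. Every labeling has value at least $-n\mu$, so the exceptional event costs $O(\delta)\mathrm{OPT}$ in expectation. Assume from now on that it does not occur. Then inequality (10), Lemma 5(b), and $w_e\ge\tau$ give $|\hat g^t_{e,i}|\le3w_e$.

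*Regret.* We use the standard analysis of the regularized leader. Let $M_t$ be the maximum that defines $x^t$, for $1\le t\le T+1$, and let $D_\Psi$ be the Bregman divergence of $\Psi$. All coordinates of $x^t$ are positive, since there are no loops. First-order optimality of $x^t$ gives
$$M_{t+1}\le M_t+\sigma\langle\hat g^t,x^t\rangle+\big[\sigma\langle\hat g^t,x^{t+1}-x^t\rangle-D_\Psi(x^{t+1},x^t)\big].$$
Put $a_{e,i}=\sigma\hat g^t_{e,i}/w_e$, so that $|a_{e,i}|\le3\sigma\le1$. Maximizing separately over each coordinate of $x^{t+1}$ bounds the bracket by
$$\sum_{e,i}w_ex^t_{e,i}\big(\exp(a_{e,i})-1-a_{e,i}\big)\le9\sigma^2W.$$
From $-a\ln a\le a\ln(nk)+1/(nk)$ we get $M_1\le W(1+\ln(nk))$. For $o\in K$ we have $\Psi(o)\le0$, so $M_{T+1}\ge\sigma\sum_t\langle\hat g^t,o\rangle$. Replacing $\hat g^t$ by $g(x^t)$ costs at most $2n\tau$ per step. With Lemma 5(c), this yields
$$\frac1T\sum_{t=1}^T\langle g(x^t),o-x^t\rangle\le10\sigma W+2n\tau=O(\delta)\,\mathrm{OPT}.\tag{14}$$

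*Ratio.* Let $\boldsymbol O$ be an optimal labeling, and take $o=(1-\delta)\boldsymbol O\in K$. The rows of $\bar\xi$ are balanced. By inequality (2) and concavity,
$$\hat F(o)\ge F\big((1-2\delta)(1-\delta)\boldsymbol O\big)\ge(1-3\delta)\,\mathrm{OPT}.$$
Lemma 4 and inequality (14) now give
$$\frac1T\sum_{t=1}^T\hat F(U(x^t))\ge(\gamma-O(\delta))\,\mathrm{OPT}.$$
By inequalities (1), replacing $\bar\xi$ by $\overline{\xi'}$ in $\bar\xi+(1-2\delta)U(x^t)$ loses at most $\Phi(\xi)-\Phi(\xi')\le6\delta\,\mathrm{OPT}$. Rounding loses nothing in expectation. This proves the ratio.

*Running time.* The ellipsoid method finds a point of $K$ within any inverse-polynomial distance of $x^t$, since $\Psi$ is strongly convex. The regret bound holds for an arbitrary sequence $\hat g^t$ with $|\hat g^t_{e,i}|\le 3w_e$, so these errors do not accumulate. The integrands defining $\omega$ and $u$ are explicit, and on each side of $\eta=1/2$ their Lipschitz constants are polynomial in $k$ and $1/\delta$. We evaluate the integrals to inverse-polynomial accuracy and round $u$ downward. This preserves feasibility and costs a further $O(\delta\mu)$. ■

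## 4 Real-Valued Objectives and Lower Bounds

The upper bounds in Table 1 hold without constraints, and hence for the free matroid. So the ratio in Theorem 2 is optimal for $k=2$ and $k\ge8$.

The number of rounds is also nearly optimal. Balkanski and Singer [15] proved that any constant approximation for monotone submodular maximization under a cardinality constraint needs $\Omega(\log n/\log\log n)$ rounds. If $G$ is monotone submodular, then $f(\boldsymbol S)=G(S_1\cup\dots\cup S_k)$ is *k*-submodular by Theorem 1. Their bound therefore applies to our problem for every $k$.

The problem formulation in Ref. [1] allows any real-valued $f$ with $f(\varnothing)=0$. For this class we determine the optimal ratio for every $k$. The result also shows that the ratios of Setting B cannot be reached without nonnegativity.

**Theorem 3** Let $\alpha_2=1/2$ and $\alpha_k=\min\{\rho,k/(2k-1)\}$ for $k\ge3$. For real-valued *k*-submodular functions with $f(\varnothing)=0$ under a matroid constraint, Algorithm 2 in Setting A gives the ratio $\alpha_k-\varepsilon$ within the time and round bounds of Theorem 2. For fixed $k$ and $\varepsilon>0$, no randomized algorithm with polynomially many value queries gives $\alpha_k+\varepsilon$.

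**Proof** In Setting A, the proof of Theorem 2 uses only $f(\varnothing)\ge0$. This gives the first assertion. The upper bounds $1/2$ for $k=2$ [2] and $k/(2k-1)$ [6] carry over by subtracting $f(\varnothing)$. It remains to exclude the ratio $\rho+\varepsilon$.

We use the following known result [20, 21]. No randomized algorithm with polynomially many value queries approximates $G^*=\max_{|X|\le r}G(X)$ within a constant larger than $1-1/\mathrm e$ for all monotone submodular $G$ with $G(\varnothing)=0$.

Fix a small constant $\delta\in(0,1/10]$. The value $G^*$ lies between the largest singleton value and $r$ times that value. By trying a geometric sequence, we may assume that we know $M$ with $M\le G^*\le(1+\delta)M$. Put $b=(1-\rho)/(1+\rho)<1/3$, and define
$$f(\boldsymbol S)=(1+b)\frac{G(S_1)}M-\frac br|S_1|+\frac br\sum_{i\ge2}|S_i|.$$
Label 1 has marginal gain at least $-b/r$, and every other label has gain $b/r$. By Theorem 1, $f$ is *k*-submodular. Under the uniform matroid of rank $r$, its optimal value lies in $[1,2]$.

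For a feasible $\boldsymbol S$, put $s=|S_1|/r$. Then $f(\boldsymbol S)\le(1+b)G(S_1)/M+b(1-2s)$. The concave function $(1+b)(1-\mathrm e^{-s})+b(1-2s)$ is stationary at $s=-\ln(1-\rho)=(1+\rho)/2$, where its value is $\rho$. Hence
$$f(\boldsymbol S)-\rho\le(1+b)\left(\frac{G(S_1)}M-1+\mathrm e^{-s}\right).$$

A $(\rho+\varepsilon)$-approximation algorithm returns $f(\boldsymbol S)\ge\rho+\varepsilon/2$ with probability at least $\varepsilon/4$. In that event, $G(S_1)\ge(1-\mathrm e^{-s}+\varepsilon/3)M$.

Extend $S_1$ greedily to a set $X$ of size $r$. Each step multiplies the gap to $G^*$ by at most $1-1/r$, so
$$G(X)\ge(1-\mathrm e^{s-1})M+\mathrm e^{s-1}G(S_1)\ge\left(1-\frac1{\mathrm e}+\frac{\varepsilon}{3\mathrm e}\right)M.$$
Repeat this a sufficiently large constant number of times and keep the best set. For small $\delta$, the expected ratio exceeds $1-1/\mathrm e$ by a constant, which is a contradiction. ■

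## 5 Conclusion

For nonnegative *k*-submodular maximization under a matroid constraint, we have improved the ratios 1/3 of Ref. [1] and 0.48 of Ref. [11] for every $k\ge2$. For fixed $k$ and $\varepsilon$, the algorithm needs only $O(\log n)$ rounds of value queries. Up to $\varepsilon$, its ratio is optimal for $k=2$ and $k\ge8$, and for every $k$ when the objective is normalized and real-valued.

For nonnegative functions with $3\le k\le7$, the exact threshold remains open. It is strictly larger than $\rho$, and for $k=5,6,7$ the remaining gaps are below 0.008, 0.0015, and 0.0002. Unlike the greedy algorithm of Ref. [1], our algorithm is randomized, and its total number of queries is a larger polynomial. It would be useful to remove either drawback while keeping the number of rounds logarithmic.
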